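# Optimal Condition-Number Exponents for Linear Over-the-Air Aggregation of Newton Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air second-order federated learning averages local Newton directions by analog superposition. Newton's method is indifferent to the choice of coordinates, but channel noise is not. As a result, the signal-to-noise ratio (SNR) needed for a given accuracy in the Hessian norm grows linearly with the condition number $\kappa$. This paper determines how far linear transceivers can reduce that dependence in one round. Each device precodes using its own Hessian, the server equalizes using a Hessian of its own, and the Hessians are only known to agree within relative error $\lambda$. Let $\tau_r$ be the norm of triangular truncation on $r\times r$ matrices, so that $\tau_0=0$, $\tau_1=1$ and $\tau_2=2/\sqrt3$, and fix $\tau_r<\nu<\tau_{r+1}$. For small $\lambda$, sufficiently large $\kappa$, and dimension at least of order $\lambda^{-2}\log^6\kappa$, the least SNR giving worst-case relative error $\nu\lambda$ is $\Theta(\lambda^{-2}\kappa^{1/(2r+1)})$. The optimal exponent thus descends through $1,\frac13,\frac15,\dots$. It is attained by sending Newton directions on one side of a spectral threshold and gradients on the other. The matching lower bound allows arbitrary dependence on the local Hessian and unlimited bandwidth.

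## I. Introduction

Federated learning trains a model on data held by many devices, and communication is often its main cost. Second-order methods reduce the number of rounds by using the fact that local Hessians resemble the global one. DANE [2] and GIANT [3] apply local curvature to an aggregated gradient. DiSCO [4] and SPAG [5] precondition with a dataset held at the server. COMRADE [6] averages local Newton directions and needs one aggregation per iteration.

Over a wireless channel, such an average can be computed by simultaneous transmission [7]. Yang, Jiang, Wang, Zhou, Shi and Jones [1] combined this technique with local Newton directions. They bounded the resulting error and minimized the bound over the selected devices and the receive beamformer. Another analog Newton-type method appears in [8].

Beamforming changes the level of the noise but leaves it white in the coordinates of the model. This is costly for an ill-conditioned loss. Transmit energy goes to the flat directions, along which Newton steps are long, while noise does most harm along the steep directions. The two effects together cost a factor $\kappa$ in SNR. Sending gradients has the same cost with the roles reversed.

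There are two familiar remedies. The first is to share curvature. Quantized preconditioners [9] and high-accuracy distributed regression [10] communicate on the order of $d^2$ numbers in dimension $d$. Q-SHED [11] sends Hessian eigenvectors, and matrix-aware compression [12] gives the local smoothness matrices to the server. The second remedy is for each device to whiten with its own Hessian, which introduces a bias because the whitening maps differ. Perturbation bounds are known for the Cholesky factor [13] and the symmetric square root [14]. We know of no lower bound covering all curvature-dependent precoders. The lower bounds for analog optimization in [15] concern first-order methods in a known geometry.

This paper finds the optimal trade-off between bias and noise over all linear transceivers that use local Hessians without exchanging them.

### A. Contributions

1) We construct, for every $r\ge0$, a transceiver with $(2r+1)d$ real slots, bias at most $\tau_r\lambda$, and noise gain $O(\kappa^{1/(2r+1)})$. It needs a similar Hessian at the server. Already $r=1$ replaces $\kappa$ by $\kappa^{1/3}$, at a bias no larger than the usual bound on the error of Newton averaging itself.

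2) We prove that bias at most $(1-\epsilon)\tau_{r+1}\lambda$ forces noise gain $\Omega(\kappa^{1/(2r+1)})$ at any bandwidth. This holds for small $\lambda$, large $\kappa$, and $d\ge C(\epsilon\lambda)^{-2}\log^6\kappa$. In this regime the transceiver of [1] is order-optimal for errors below $\lambda$, and polynomially suboptimal for errors above $\lambda$.

3) We deduce that every whitening map in dimension $d$ has relative Lipschitz constant $\Omega(\log d)$. The logarithms in [13], [14] therefore cannot be avoided by another factorization.

The lower bounds concern one aggregation and are worst-case over similar Hessians. They do not cover nonlinear coding, interactive protocols, or the average case over sampled data.

### B. Organization and Notations

Section II gives the model and the algorithm. Section III states the upper and lower bounds. Section IV determines the least SNR, and Section V concludes. The longer proofs are in the appendices.

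The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|p\|$ is the Euclidean norm and $\|p\|_H^2=p^{\mathsf T}Hp$. A superscript $*$ on a linear map denotes its adjoint. Logarithms are natural.

## II. Federated Learning Model and Algorithm

### A. Federated Learning System

There are $m$ participating devices with equally large datasets and losses $F_i:\mathbb R^d\to\mathbb R$, where $d\ge2$. At the current model, device $i$ has gradient $g_i$, Hessian $H_i$ and Newton direction $p_i=H_i^{-1}g_i$. As in [1], the server wants
$$\tilde p=\frac1m\sum_{i=1}^m p_i .$$
We also give the server a Hessian $H_0$, computed from a dataset of its own as in [4], [5]. This is an addition to the model of [1], and Section III shows that no improvement in the exponent is possible without it.

Call positive definite matrices $H,H'$ **$\lambda$-close** if
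$$\|H'^{-1/2}(H-H')H^{-1/2}\|\le\lambda. \tag{1}$$
A singular value decomposition of $H'^{-1/2}H^{1/2}$ shows that (1) means $|t^{1/2}-t^{-1/2}|\le\lambda$ for every eigenvalue $t$ of $H'^{-1}H$. The relation is therefore symmetric, is preserved by averaging in either argument, and implies $\|p\|_H\le(1+\lambda)\|p\|_{H'}$.

**Assumption 1.** After a common rescaling, $I\preceq H_i\preceq\kappa I$ for $0\le i\le m$, with $\kappa$ known.

**Assumption 2.** The matrices $H_0,\dots,H_m$ are pairwise $\lambda$-close.

The sketching estimate [1, Lemma 1] places each local Hessian within a factor $1\pm\lambda_0$ of the global one. This gives Assumption 2 with $\lambda=2\lambda_0/\sqrt{1-\lambda_0^2}$.

### B. Communication Model

A **linear transceiver** is a pair of measurable maps $H\mapsto A(H)\in\mathbb R^{N\times d}$ and $H\mapsto B(H)\in\mathbb R^{d\times N}$. The number of slots $N$ is arbitrary. Device $i$ sends $A(H_i)p_i$ using the normalization and uniform-forcing design of [1], with the same energy budget $dP_0$ per round. The server obtains
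$$y=\frac1m\sum_{i=1}^mA(H_i)p_i+z,\qquad z\sim\mathcal N\!\left(0,\ \frac{\max_i\|A(H_i)p_i\|^2}{d\,\mathsf{snr}}I_N\right), \tag{2}$$
and outputs $\hat p=B(H_0)y$.

Here $\mathsf{snr}=2m^2P_0\bar h^2/\sigma^2$, where $\sigma^2$ is the complex noise power and $\bar h$ is the channel gain after unit-norm beamforming. We take the gains to be equal. Otherwise our upper bounds hold with the smallest gain, and our lower bounds with the largest.

The **aggregation error** $\mathcal E$ is defined by
$$\mathcal E^2=\sup\ \mathbb E\|\hat p-\tilde p\|_{H_0}^2,$$
where the supremum is over Assumptions 1–2 and $\|p_i\|_{H_i}\le1$. Up to a constant factor, it measures the quantity called Term 4 in the proof of [1, Lemma 3]. Direct computation gives
$$\mathbb E\|\hat p-\tilde p\|_{H_0}^2=\Big\|\frac1m\sum_i\big(B(H_0)A(H_i)-I\big)p_i\Big\|_{H_0}^2+\frac{\max_i\|A(H_i)p_i\|^2\,\|H_0^{1/2}B(H_0)\|_F^2}{d\,\mathsf{snr}}. \tag{3}$$
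The transceiver of [1] is $A=B=I$. It satisfies $\kappa/2\le\mathsf{snr}\cdot\mathcal E^2\le\kappa$, where the lower bound comes from $H_i=\mathrm{diag}(1,\kappa,\dots,\kappa)$ and $p_i=e_1$.

### C. Spectral Splitting Algorithm

Fix $r\ge0$ and put $\Gamma=\max\{2,\kappa^{1/(2r+1)}\}$. For $0\le j\le r$, let $\Pi_j(H)$ be the spectral projection of $H$ onto $[\Gamma^{2j},\infty)$, and let $\Theta_j(H)$ be the one onto $(\Gamma^{2j-1},\Gamma^{2j+1}]$. Then $\Pi_0=I$ and $\sum_j\Theta_j=I$. The devices cut the spectrum at even powers of $\Gamma$, and the server cuts it at odd powers.

> **Algorithm 1: Spectral splitting aggregation**
>
> 1. Each device $i$ forms $\Gamma^{j}\Pi_j(H_i)p_i$ for $0\le j\le r$, and $\Gamma^{-j}(I-\Pi_j(H_i))g_i$ for $1\le j\le r$.
> 2. The devices send these $2r+1$ blocks through (2). Call the received blocks $y_j$ and $y_j'$, respectively, and set $y_0'=0$.
> 3. The server outputs $\hat p=\sum_{j=0}^r\Theta_j(H_0)\big(\Gamma^{-j}y_j+\Gamma^{j}H_0^{-1}y_j'\big)$.

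This is a linear transceiver because $g_i=H_ip_i$. It costs one eigendecomposition per node. For $r=0$ it is the transceiver of [1].

## III. Theoretical Analysis

### A. Preliminaries

Define the **bias** and the **noise gain** of a transceiver by
$$\beta=\sup\big\|H'^{1/2}\big(B(H')A(H)-I\big)H^{-1/2}\big\|,\qquad G=\sup\frac{\|A(H)H^{-1/2}\|_F^2\,\|H'^{1/2}B(H')\|_F^2}{d^2}.$$
Both suprema are over $\lambda$-close pairs with spectra in $[1,\kappa]$. Giving every device the same $H$ and $p$ in (3) shows that
$$\mathcal E^2\ge\max\{\beta^2,\ G/\mathsf{snr}\}. \tag{4}$$
On these instances $\tilde p$ is the exact global Newton direction. If the devices use different maps $A_i$, then (4) holds for their average, so our lower bounds cover that case too.

Let $\mathrm{tri}(X)$ keep the entries $X_{ij}$ with $i\ge j$ and set the others to zero. Put $\tau_0=0$ and
$$\tau_r=\max\{\|\mathrm{tri}(X)\|:X\in\mathbb R^{r\times r},\ \|X\|\le1\}.$$
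It is known that $\tau_1=1$, $\tau_2=2/\sqrt3$ and $\tau_r/\log r\to1/\pi$ [16]. We use two elementary properties, proved in Appendix A.

**Lemma 1.** The sequence $\tau_r$ is strictly increasing. If $P_1,\dots,P_r$ and $P_1',\dots,P_r'$ are two families of mutually orthogonal projections, then $\|\sum_{j\le i}P_i'EP_j\|\le\tau_r\|E\|$ for every matrix $E$.

### B. Error Analysis

**Theorem 1.** For all $d,r,\kappa$ and $\lambda$, Algorithm 1 satisfies
$$\beta\le\tau_r\lambda,\qquad G\le3\Gamma,\qquad\mathcal E^2\le\tau_r^2\lambda^2+\frac{3\Gamma}{\mathsf{snr}}.$$

The proof is in Appendix B. Two consequences follow.

**1) The added bias is comparable to the error bound for Newton averaging.** Let $H=\frac1m\sum_{i\ge1}H_i$, and let $p^\star$ be the global Newton direction. Since $\tilde p-p^\star=\frac1m\sum_iH^{-1}(H-H_i)p_i$, we have $\|\tilde p-p^\star\|_H\le\lambda\max_i\|p_i\|_{H_i}$. Hence
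$$\big(\mathbb E\|\hat p-p^\star\|_H^2\big)^{1/2}\le\eta\max_i\|p_i\|_{H_i},\qquad\eta=\lambda+(1+\lambda)\sqrt{\tau_r^2\lambda^2+3\Gamma/\mathsf{snr}}.$$
For quadratic losses with global minimizer $w^\star$, put $\Delta_t=w_t-w^\star$ and $w_{t+1}=w_t-\hat p$. Then $\Delta_{t+1}=p^\star-\hat p$ and $p_i=\Delta_t+H_i^{-1}\nabla F_i(w^\star)$. Conditionally on $w_t$,
$$\big(\mathbb E\|\Delta_{t+1}\|_H^2\big)^{1/2}\le\eta\Big((1+\lambda)\|\Delta_t\|_H+\max_i\|\nabla F_i(w^\star)\|_{H_i^{-1}}\Big).$$

**2) The noise gain can be made constant.** The least $r$ with $2^{2r+1}\ge\kappa$ gives $G\le6$, with bias $O(\lambda\log\log\kappa)$ as $\kappa\to\infty$.

### C. Lower Bound

The lower bound compares Hessians that have the same spectrum and slightly different eigenvectors. Closeness permits a rotation by an angle of order $\lambda$ between comparable eigenvalues. Between eigenvalues of ratio $\Gamma$, it permits only an angle of order $\lambda/\sqrt\Gamma$. We show that averaging over rotations of the first kind makes any transceiver respond slowly to rotations of the second kind. Small bias, however, requires a fast response.

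The irreducible unitary representations $\rho_\mu$ of $\mathrm U(q)$ are indexed by integers $\mu_1\ge\dots\ge\mu_q$. Write $\dot\rho_\mu$ for the complexified derivative, and put $E_{ab}=\dot\rho_\mu(e_ae_b^{\mathsf T})$. The next lemma collects consequences of classical formulas [17], [18].

**Lemma 2.** Let $q\ge2$.

(a) If $\|\mu\|_\infty\le q$, then $\|\dot\rho_\mu(Y)\|\le q\|Y\|_*$ for skew-Hermitian $Y$, and the block operator $[E_{ab}-E_{ba}]_{a,b=1}^q$ has norm at most $4q$.

(b) If $\|\mu\|_\infty>q$, then the kernel of $E_{11}$ has at most half the dimension of $\rho_\mu$.

The main tool is a random rotation that barely changes a given Hessian, yet suppresses every representation in case (b).

**Lemma 3.** Let $n\ge3$ be odd, $q=nD$, and $\Lambda=\bigoplus_{i=1}^nh_iI_D\succ0$ with $1\le h_{i+1}/h_i\le4$. Let $0<\delta\le1$, let $T$ be a positive integer, and suppose $(n-1)D\ge192T^2/\delta^2$. There is a random $\Xi\in\mathrm U(q)$ that always satisfies $\|\Lambda^{1/2}\Xi^{\pm1}\Lambda^{-1/2}-I\|\le\delta$, and for which
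$$\|\mathbb E\rho_\mu(\Xi)\|\le e^{-T/(320n^2)}\qquad\text{whenever }\|\mu\|_\infty>q.$$

Both lemmas are proved in Appendix C. The proof of Lemma 3 applies the path comparison method of Diaconis and Saloff-Coste [19] to random complex reflections, which were studied by Porod [20]. The general idea of constraining a kernel by averaging it over a compact group appears in the work of Lafforgue and de la Salle [21].

**Theorem 2.** There are absolute constants $C,c>0$ with the following property. Let $r\ge0$, $0<\epsilon\le1$, $0<\lambda\le\epsilon/(144\tau_{r+1}^2)$ and $\kappa\ge e$. Put $d_0=C(\epsilon\lambda)^{-2}\log^6\kappa$, and suppose
$$d\ge d_0,\qquad\kappa^{1/(2r+1)}\ge d_0^5. \tag{5}$$
Then every linear transceiver with $\beta\le(1-\epsilon)\tau_{r+1}\lambda$ has
$$G\ge\frac{c\,\epsilon^2}{(r+1)^4}\,\kappa^{1/(2r+1)}.$$
This remains true if $\mathbb R^N$ is replaced by any separable Hilbert space.

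The proof is in Appendix D. For fixed $r,\epsilon,\lambda$, the second condition in (5) holds for all large $\kappa$. We have not optimized the constants or powers in (5). We make three observations.

**1) Bandwidth and knowledge of the eigenvalues do not help.** All Hessians in the proof have one fixed spectrum. The Hilbert space $L^2(\Omega;\mathbb R^N)$ also covers shared randomness, when energy is averaged over that randomness.

**2) The server needs curvature information.** Suppose $B$ is constant and $\beta<1$. Let $Q$ project onto the $\lfloor d/2\rfloor$ lowest eigenvectors of $BB^*$, and take $H=H'=Q+\kappa(I-Q)$. Then $\|H^{1/2}B\|_F^2\ge\kappa\|B\|_F^2/2$, and
$$(1-\beta)d/3\le\mathrm{Tr}\big(QBA(H)Q\big)\le\|B\|_F\|A(H)H^{-1/2}\|_F.$$
Hence $G\ge(1-\beta)^2\kappa/18$.

**3) No whitening map is stable uniformly in the dimension.**

**Corollary 1.** Suppose $R(H)\in\mathbb R^{N\times d}$ satisfies $R(H)^{\mathsf T}R(H)=H$ for every $H\succ0$. Suppose also that $\|(R(H')-R(H))H^{-1/2}\|\le L\lambda$ for all $\lambda\le1$ and all $\lambda$-close pairs. Then $L=\Omega(\log d)$, uniformly in $N$.

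*Proof.* The transceiver $A(H)=R(H)$, $B(H)=H^{-1}R(H)^{\mathsf T}$ has $G=1$. Its bias matrix is $H'^{-1/2}R(H')^{\mathsf T}(R(H)-R(H'))H^{-1/2}$, so $\beta\le L\lambda$. Take $r=\lfloor d^{1/7}\rfloor$, $\epsilon=1/2$, $\lambda=1/(288\tau_{r+1}^2)$ and $\kappa=d^{5(2r+1)}$. Then $d_0=d^{6/7+o(1)}$, so (5) holds for large $d$, and the bound in Theorem 2 exceeds $1$. Therefore $L>\tau_{r+1}/2$. ∎

## IV. System Optimization

### A. Problem Formulation

For a given set of devices, power and beamforming enter (2) through $\mathsf{snr}$. We therefore ask for the least SNR at which some transceiver attains error $\nu\lambda$:
$$\mathsf{snr}^\star(\nu)=\inf\{\mathsf{snr}:\ \mathcal E\le\nu\lambda\text{ for some }N,A,B\}.$$

### B. Transceiver Optimization

**Theorem 3.** Let $\tau_r<\nu<\tau_{r+1}$ and $\epsilon=1-\nu/\tau_{r+1}$. If $\lambda$, $\kappa$ and $d$ satisfy the hypotheses of Theorem 2, then
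$$\frac{c\,\epsilon^2}{(r+1)^4\nu^2}\cdot\frac{\kappa^{1/(2r+1)}}{\lambda^2}\ \le\ \mathsf{snr}^\star(\nu)\ \le\ \frac{3}{\nu^2-\tau_r^2}\cdot\frac{\kappa^{1/(2r+1)}}{\lambda^2}.$$

*Proof.* Condition (5) gives $\Gamma=\kappa^{1/(2r+1)}$, so Theorem 1 yields the upper bound. Conversely, if $\mathcal E\le\nu\lambda$, then (4) gives $\beta\le(1-\epsilon)\tau_{r+1}\lambda$ and $\mathsf{snr}\ge G/(\nu\lambda)^2$. Apply Theorem 2. ∎

By Lemma 1, every interval $(\tau_r,\tau_{r+1})$ is nonempty. Table I summarizes the result.

**Table I. Orders of the required SNR under the hypotheses of Theorem 3.**

| Error $\nu\lambda$ | Transceiver of [1] | Optimal linear transceiver | Real slots in Algorithm 1 |
|---|---|---|---|
| $0<\nu<1$ | $\kappa/\lambda^2$ | $\kappa/\lambda^2$ | $d$ |
| $1<\nu<2/\sqrt3$ | $\kappa/\lambda^2$ | $\kappa^{1/3}/\lambda^2$ | $3d$ |
| $2/\sqrt3<\nu<\tau_3$ | $\kappa/\lambda^2$ | $\kappa^{1/5}/\lambda^2$ | $5d$ |
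| $\tau_r<\nu<\tau_{r+1}$ | $\kappa/\lambda^2$ | $\kappa^{1/(2r+1)}/\lambda^2$ | $(2r+1)d$ |

## V. Conclusion

We determined the worst-case SNR needed for one linear over-the-air aggregation of Newton directions, for small $\lambda$, large $\kappa$, and dimension at least of order $\lambda^{-2}\log^6\kappa$. Between consecutive triangular truncation norms, the optimal exponent of $\kappa$ is the reciprocal of an odd integer. Splitting the spectrum between Newton directions and gradients attains each exponent. The behavior exactly at the thresholds, in smaller dimensions, and on average over sampled data is not settled here.

## Appendix A: Proof of Lemma 1

For unit vectors $x,y$, write $P_i'x=u_ix_i$ and $P_jy=v_jy_j$, where $u_i=\|P_i'x\|$, $v_j=\|P_jy\|$, and each $x_i,y_j$ is a unit vector or zero. The matrix $X_{ij}=x_i^{\mathsf T}Ey_j$ has norm at most $\|E\|$. Hence
$$x^{\mathsf T}\sum_{j\le i}P_i'EP_j\,y=u^{\mathsf T}\mathrm{tri}(X)v\le\tau_r\|E\|.$$
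Applied to $\mathbb C^r=\mathbb R^{2r}$, this also shows that $\tau_r$ is the same over the real and complex fields.

By duality, $\tau_r=\max\|\mathrm{tri}(uv^{\mathsf T})\|_*$ over unit vectors $u,v$. Suppose inductively that $\tau_r>\tau_{r-1}$. Then a maximizer has $u_r\ne0$. Replace $u_r$ by two entries $u_r/\sqrt2$, and append an entry $t>0$ to $v$.

The first $r$ columns of the new triangular matrix have nuclear norm $\tau_r$ and are orthogonal to $e_{r+1}-e_r$. The last column has a component of length $t|u_r|/2$ along that vector. Thus
$$\tau_{r+1}\ge\frac{\tau_r+t|u_r|/2}{\sqrt{1+t^2}},$$
which exceeds $\tau_r$ for small $t$. ∎

## Appendix B: Proof of Theorem 1

Write $\Pi_j=\Pi_j(H)$, $\Theta_j=\Theta_j(H')$ and $E=H'^{-1/2}(H-H')H^{-1/2}$. Algorithm 1 has
$$B(H')A(H)=\sum_{j=0}^r\Theta_j\big[\Pi_j+H'^{-1}H(I-\Pi_j)\big].$$
Since $\sum_j\Theta_j=I$ and $\Pi_0=I$,
$$H'^{1/2}\big(B(H')A(H)-I\big)H^{-1/2}=\sum_{j=1}^r\Theta_jE(I-\Pi_j)=\sum_{1\le l\le j\le r}\Theta_jE(\Pi_{l-1}-\Pi_l).$$
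Lemma 1 now gives $\beta\le\tau_r\lambda$.

On an eigenvector of $H$ with eigenvalue $h$, the matrix $H^{-1/2}A(H)^*A(H)H^{-1/2}$ acts as $\sum_j\min\{\Gamma^{2j}/h,\ h/\Gamma^{2j}\}$. This is at most the sum of two geometric series of ratio $\Gamma^{-2}$, whose first terms are $t$ and $\Gamma^{-2}/t$ for some $t\in[\Gamma^{-2},1]$. Therefore
$$\|A(H)H^{-1/2}\|^2\le\frac{1+\Gamma^{-2}}{1-\Gamma^{-2}}\le\frac53.$$
For the server,
$$H'^{1/2}B(H')B(H')^*H'^{1/2}\preceq\sum_j\Theta_j\big(\Gamma^{-2j}H'+\Gamma^{2j}H'^{-1}\big)\preceq(\Gamma+\Gamma^{-1})I\preceq\tfrac54\Gamma I.$$
The product of these two bounds is at most $3\Gamma$. This bounds $G$, and substitution in (3) bounds $\mathcal E$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We use three standard facts [17].

- Every weight of $\rho_\mu$ has integer coordinates in $[\mu_q,\mu_1]$.
- The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ is the scalar $\mathcal C(\mu)=\sum_i\mu_i(\mu_i+q+1-2i)$.
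- Tensoring with the defining representation gives only indices $\mu+e_i$, and tensoring with its dual gives only indices $\mu-e_i$.

(a) Diagonalizing $Y$ and using the first fact gives $\|\dot\rho_\mu(Y)\|\le q\|Y\|_*$. Next, expand the Casimir operator on the two tensor products. This shows that the Hermitian block operators $[E_{ba}]_{a,b}$ and $[E_{ab}]_{a,b}$ have eigenvalues among, respectively,
$$\tfrac12\big(\mathcal C(\mu+e_i)-\mathcal C(\mu)-q\big)=\mu_i+1-i,\qquad-\tfrac12\big(\mathcal C(\mu-e_i)-\mathcal C(\mu)-q\big)=\mu_i+q-i.$$
Each therefore has norm at most $2q$.

(b) Put $l_i=\mu_i+q-i$. Let $S_l(x)$ be the probability generating function of a uniformly chosen eigenvalue of $E_{11}$, counted with multiplicity. This is the normalized character at $\mathrm{diag}(x,1,\dots,1)$, and Weyl's formula gives [18]
$$S_l(x)=\frac{(q-1)!}{(x-1)^{q-1}}\sum_{i=1}^q\frac{x^{l_i}}{\prod_{j\ne i}(l_i-l_j)}.$$
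The sum is a divided difference. Its recurrence yields
$$S_l(x)=\frac{q-1}{l_1-l_q}\cdot\frac{S_{(l_1,\dots,l_{q-1})}(x)-S_{(l_2,\dots,l_q)}(x)}{x-1}.$$
Both terms in the last numerator are probability generating functions, arising from $\mathrm U(q-1)$. Each coefficient of the last fraction is thus a difference of two distribution functions, and is at most $1$. As in the classical bound for B-splines, every coefficient of $S_l$ is at most $(q-1)/(\mu_1-\mu_q+q-1)$.

If $0\notin[\mu_q,\mu_1]$, the kernel of $E_{11}$ is trivial. Otherwise $\|\mu\|_\infty>q$ implies $\mu_1-\mu_q>q$, and the constant coefficient is less than $1/2$. ∎

**Proof of Lemma 3.** Fix $\rho=\rho_\mu$ with $\|\mu\|_\infty>q$. For a unit vector $z$, put $R_z(\theta)=\exp(\mathrm i\theta zz^*)$. The Hermitian operator $\dot\rho(zz^*)$ has integer spectrum. Let $Q_z$ project onto its nonzero eigenspaces. Then
$$\|\rho(R_z(\theta))v-v\|\le2\|Q_zv\|,\qquad Q_z=I-\frac1{2\pi}\int_0^{2\pi}\rho(R_z(\theta))\,d\theta. \tag{6}$$
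Let $\mathcal V_1,\dots,\mathcal V_n$ be the blocks of $\Lambda$. Choose independent uniform unit vectors $f_i\in\mathcal V_i$, and put $z_i=(f_i+f_{i+1})/\sqrt2$.

*Comparison with a uniform direction.* A uniform unit vector in $\mathbb C^q$ can be written as $u=\sum_ic_if_i$, with random $c_i\ge0$. Successive real rotations in the planes $(f_1,f_2),\dots,(f_{n-1},f_n)$ carry $z_1$ to $u$. Call their product $O$.

A rotation in the $i$th plane has the form $R_{z_i^+}(t)R_{z_i^-}(-t)$, where $z_i^\pm=(f_i\pm\mathrm if_{i+1})/\sqrt2$ has the law of $z_i$. Thus $R_u(\theta)=OR_{z_1}(\theta)O^{-1}$ is a product of at most $4n$ factors $R_z(\cdot)$, with at most five for each $i$. Telescoping, (6) and Cauchy–Schwarz give
$$\mathbb E\|Q_uv\|^2\le80n\sum_{i<n}\mathbb E\|Q_{z_i}v\|^2.$$
By Schur's lemma, $\mathbb EQ_u$ is a scalar. Taking traces and using Lemma 2(b), that scalar is at least $1/2$. Hence
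$$\sum_{i<n}\mathbb EQ_{z_i}\succeq\frac{I}{160n}. \tag{7}$$

*One small rotation.* Put $\alpha=\delta/(4T)$ and $M=(n-1)D$, so that $\alpha^2M\ge12$. Choose independent Haar orthonormal bases $(f_{i,a})_a$ of the blocks, and a uniformly random parity. For all $i<n$ of that parity, take the vectors $(f_{i,a}\pm f_{i+1,a})/\sqrt2$. This gives $M$ orthonormal vectors $z$.

Set $Z=\prod_zR_z(\theta_z)$, where the angles are independent and each is a sum of two independent uniform variables on $[-\alpha/2,\alpha/2]$. For every nonzero integer $w$,
$$0\le\mathbb Ee^{\mathrm iw\theta_z}=\Big(\frac{\sin(\alpha w/2)}{\alpha w/2}\Big)^2\le\frac1{1+\alpha^2/12}.$$
Given the vectors, the operators $\dot\rho(zz^*)$ commute. Therefore
$$0\preceq\mathbb E_\theta\,\rho(Z)\preceq(1+\alpha^2/12)^{-\sum_zQ_z}\preceq I-\frac1{2M}\sum_zQ_z.$$
The last step uses convexity on $[0,M]$ and $(1+\alpha^2/12)^{-M}\le1/2$.

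Each $i$ is selected with probability $1/2$, and then contributes $2D$ vectors with the law of $z_i$. Averaging and using (7),
$$0\preceq\mathbb E\rho(Z)\preceq I-\frac1{2(n-1)}\sum_{i<n}\mathbb EQ_{z_i}\preceq\Big(1-\frac1{320n^2}\Big)I.$$

*Repetition.* Let $\Xi$ be a product of $T$ independent copies of $Z$. Its law does not depend on $\mu$, and the bound on $\mathbb E\rho(\Xi)$ follows. Each $Z$ satisfies $\|Z-I\|\le\alpha$ and acts within disjoint pairs of adjacent blocks. On such a pair, $\Lambda^{1/2}$ has condition number at most $2$. Hence
$$\|\Lambda^{1/2}\Xi^{\pm1}\Lambda^{-1/2}-I\|\le(1+2\alpha)^T-1\le\delta.\qquad∎$$

## Appendix D: Proof of Theorem 2

Put $k=r+1$, $\tau=\tau_k$ and $\Gamma=\kappa^{1/(2k-1)}$. We may assume $G<\infty$.

**Step 1: Normalizing the transceiver.** Let $N_A(H)=\|A(H)H^{-1/2}\|_F/\sqrt d$ and $N_B(H)=\|H^{1/2}B(H)\|_F/\sqrt d$. For $j\in\mathbb Z$, define
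$$A_j=2^{-j}A\,\mathbf 1\{2^{j-1}<N_A\le2^j\},\qquad B_j=2^jB\,\mathbf 1\{2^{j-1}N_B\le\sqrt G\}.$$
For a close pair, $N_A(H)N_B(H')\le\sqrt G$, and so $\sum_jB_j(H')A_j(H)=B(H')A(H)$. Place the components $j$ in orthogonal copies of the signal space. The bias is unchanged, and summing a geometric series gives, for every $H$,
$$\|A(H)H^{-1/2}\|_F^2\le d,\qquad\|H^{1/2}B(H)\|_F^2\le6Gd. \tag{8}$$

**Step 2: Choosing the Hessians.** Let $s=2\lceil\log\Gamma\rceil$. Take the numbers $\Gamma^{t/s}$ for $0\le t\le(2k-1)s$, and add $s$ further copies of each of $1,\Gamma,\dots,\Gamma^{2k-1}$. List the result as $h_1\le\dots\le h_n$. Adjacent ratios are at most $4$. The length $n=(4k-1)s+1$ is odd, and $n\le4ks\le16\log\kappa$.

Apply Lemma 3 with
$$\delta=\frac{\epsilon\lambda}{32},\qquad T=\lceil320n^2\log\kappa\rceil,\qquad D=\Big\lceil\frac{192T^2}{\delta^2(n-1)}\Big\rceil.$$
This gives $q=nD$, $\Lambda$ and $\Xi$, with $\|\mathbb E\rho_\mu(\Xi)\|\le1/\kappa$ whenever $\|\mu\|_\infty>q$. Each of $1,\Gamma,\dots,\Gamma^{2k-1}$ occupies at least $q/(4k)$ coordinates of $\Lambda$. For large enough $C$ we have $2q\le d_0$. Since $k\le\log\kappa$, condition (5) also gives
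$$\Gamma\ge64/\epsilon,\qquad\Gamma\ge\lambda^{-2},\qquad q^2k\le\sqrt\Gamma. \tag{9}$$

We reduce to dimension $2q$. Let $J=\lfloor d/(2q)\rfloor$ and $\hat H=H^{\oplus J}\oplus I$, and let $\iota_t$ be the inclusion of the $t$th summand. Use the components $J^{-1/2}A(\hat H)\iota_t$ and $J^{-1/2}\iota_t^{\mathsf T}B(\hat H)$ in $J$ orthogonal copies of the signal space. Closeness is preserved, and the new bias matrix is an average of diagonal blocks of the old one. The bias thus does not increase. Since $d/J\le4q$, (8) becomes
$$\|A(H)H^{-1/2}\|_F^2\le4q,\qquad\|H^{1/2}B(H)\|_F^2\le24Gq. \tag{10}$$

Identify $\mathbb R^{2q}$ with $\mathbb C^q$, so that unitary matrices act as real orthogonal ones. Put $H_U=U\Lambda U^{-1}$ for $U\in\mathrm U(q)$. For any matrix $O$, write $\widetilde O=\Lambda^{1/2}O\Lambda^{-1/2}$. For $x,y\in\mathbb R^q\subset\mathbb C^q$, define functions of $U$ by
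$$\varphi_y(U)=A(H_U)U\Lambda^{-1/2}y,\qquad\psi_x(U)=B(H_U)^*U\Lambda^{1/2}x.$$
They lie in the complexified $L^2$ space of signal-valued functions under Haar measure. The group acts unitarily on this space by $(\rho(O)f)(U)=f(UO)$. By (10),
$$\Big(\sum_a\|\psi_{e_a}\|^2\Big)^{1/2}\Big(\sum_b\|\varphi_{e_b}\|^2\Big)^{1/2}\le10q\sqrt G. \tag{11}$$

For unitary $O$ and $(H,H')=(H_{UO},H_U)$, the left side of (1) equals $\|\widetilde O-(\widetilde O^{-1})^*\|$. If this is at most $\lambda$, we may apply the bias bound and average over $U$. For unit $x,y$ this gives
$$\big|\langle\psi_x,\rho(O)\varphi_y\rangle-x^{\mathsf T}\widetilde Oy\big|\le\beta, \tag{12}$$
where $x^{\mathsf T}\widetilde Oy$ is computed in $\mathbb R^{2q}$.

**Step 3: Small bias requires a large response.** Choose $X\in\mathbb R^{k\times k}$ with $\|X\|=1$, and unit vectors $u,v$, such that $u^{\mathsf T}\mathrm{tri}(X)v=\tau$. For $1\le i,j\le k$, let $x_i$ and $y_j$ be uniformly chosen coordinate eigenvectors of $\Lambda$ with eigenvalues $\Gamma^{2i-1}$ and $\Gamma^{2j-2}$. Give each a uniform random sign. Make all these choices independently of one another and of $\Xi$. Set
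$$\lambda'=(1-\epsilon/4)\lambda,\qquad\gamma_{ij}=\Gamma^{i-j+1/2},\qquad\theta_{ij}=\frac{\lambda'X_{ij}}{\gamma_{ij}-\gamma_{ij}^{-1}},$$
$$Y=\sum_{i,j}\theta_{ij}\big(x_iy_j^{\mathsf T}-y_jx_i^{\mathsf T}\big),\qquad x=\sum_iu_ix_i,\qquad y=\sum_jv_jy_j.$$
We regard $Y$ as a skew-Hermitian $q\times q$ matrix. Since $|\theta_{ij}|\le2\lambda\Gamma^{-|i-j+1/2|}$,
$$\text{every row and column sum of }(|\theta_{ij}|)\text{ is at most }8\lambda/\sqrt\Gamma. \tag{13}$$

On the span of the $x_i$ and $y_j$, and with zero elsewhere,
$$\widetilde Y=\begin{pmatrix}0&W\\(\lambda'X-W)^{\mathsf T}&0\end{pmatrix},\qquad W_{ij}=\frac{\lambda'X_{ij}}{1-\gamma_{ij}^{-2}}.$$
In particular, $\|\widetilde Y+\widetilde Y^*\|=\lambda'$. The entries of $W-\lambda'\mathrm{tri}(X)$ have modulus at most $2\lambda\Gamma^{-|2i-2j+1|}$. Bounding row and column sums and using (9),
$$\|W-\lambda'\mathrm{tri}(X)\|\le8\lambda/\Gamma\le\epsilon\lambda/8. \tag{14}$$
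Consequently $\|\widetilde Y\|\le3\tau\lambda$, and the hypothesis on $\lambda$ gives $\|\widetilde Y\|^2\le\epsilon\lambda/16$.

Let $O_\pm=e^{\pm Y}\Xi$. Expanding the exponential and using Lemma 3, both
$$\|\widetilde O_\pm-I\mp\widetilde Y\|\qquad\text{and}\qquad\|(\widetilde O_\pm^{-1})^*-I\pm\widetilde Y^*\|$$
are at most $\|\widetilde Y\|^2+2\delta\le\epsilon\lambda/8$. Hence $\|\widetilde O_\pm-(\widetilde O_\pm^{-1})^*\|\le\lambda'+\epsilon\lambda/4=\lambda$, and (12) applies to both signs. By (14) and $\tau\ge1$,
$$\tfrac12x^{\mathsf T}(\widetilde O_+-\widetilde O_-)y\ge u^{\mathsf T}Wv-\epsilon\lambda/8\ge(1-\epsilon/2)\tau\lambda.$$

Put $\mathcal S=\frac12(\rho(e^Y)-\rho(e^{-Y}))$ and $\mathcal T=\mathbb E\rho(\Xi)$. Using $\beta\le(1-\epsilon)\tau\lambda$ in (12) and averaging,
$$\mathbb E\langle\psi_x,\mathcal S\mathcal T\varphi_y\rangle\ge\epsilon\lambda/2. \tag{15}$$

**Step 4: Small noise gain permits only a small response.** By the Peter–Weyl theorem, $\rho$ is an orthogonal sum of copies of the $\rho_\mu$. Write $\mathcal T=\mathcal T_{\rm lo}+\mathcal T_{\rm hi}$, according to whether $\|\mu\|_\infty\le q$ or not. Then $\|\mathcal T_{\rm lo}\|\le1$ and $\|\mathcal T_{\rm hi}\|\le1/\kappa$.

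By (13), $\|Y\|_*\le16k\lambda/\sqrt\Gamma$. Lemma 2(a), the inequality $|\sin t-t|\le t^2$, and (9) give
$$\|\mathcal S\mathcal T-\dot\rho(Y)\mathcal T_{\rm lo}\|\le\frac{(16qk\lambda)^2}{\Gamma}+\frac1\kappa\le\frac{257k\lambda}{\sqrt\Gamma}. \tag{16}$$
The independent signs, the eigenvalue multiplicities and (11) give
$$\mathbb E\|\psi_x\|\|\varphi_y\|\le\frac{4k}{q}\cdot10q\sqrt G=40k\sqrt G. \tag{17}$$

It remains to bound the linear term. Let $I_i$ and $J_j$ be the coordinate sets from which $x_i$ and $y_j$ are drawn, and now write $E_{ab}=\dot\rho(e_ae_b^{\mathsf T})$. Averaging over the signs removes all terms whose indices do not match, so
$$\mathbb E\langle\psi_x,\dot\rho(Y)\mathcal T_{\rm lo}\varphi_y\rangle=\sum_{i,j}\frac{u_iv_j\theta_{ij}}{|I_i||J_j|}\sum_{a\in I_i,\,b\in J_j}\big\langle\psi_{e_a},(E_{ab}-E_{ba})\mathcal T_{\rm lo}\varphi_{e_b}\big\rangle.$$
By Lemma 2(a) and (11), each inner sum has modulus at most $40q^2\sqrt G$. Also $|I_i||J_j|\ge q^2/(16k^2)$, and (13) gives $\sum_{i,j}|u_iv_j\theta_{ij}|\le8\lambda/\sqrt\Gamma$. The linear term therefore has modulus at most $5120k^2\lambda\sqrt{G/\Gamma}$.

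Combining this with (15)–(17),
$$\epsilon\lambda/2\le15400\,k^2\lambda\sqrt{G/\Gamma}.$$
Hence $G\ge c\,\epsilon^2k^{-4}\Gamma$. ∎
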